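# The critical observation time for least squares estimation in Muckenhoupt noise

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

A signal with known frequencies and unknown coefficients is observed on $[-T,T]$:
$$dY(t)=s(t)\,dt+dX(t),\qquad s(t)=\sum_{u\in\Lambda}a(u)e^{iut},\qquad \kappa=\kappa(\Lambda)=\inf_{u\ne v}|u-v|>0 .$$
The noise $X$ is centered and Gaussian, with stationary increments and spectral density $f$. Thus $f\ge0$, $0<\int f(x)(1+x^2)^{-1}dx<\infty$, and
$$\mathbf E\Big|\int_{-T}^T\varphi\,dX\Big|^2=\|F\|_f^2:=\int_{\mathbb R}|F|^2f,\qquad F(x)=\int_{-T}^T\varphi(t)e^{ixt}dt .\tag{1}$$
Complex noise is allowed, so $f$ need not be even. Real noise is covered by Remark 1.

If $\kappa T>\pi$, then by Ingham's inequality [3] the exponentials form a Riesz basis of their closed span in $L^2(-T,T)$. The conjugate system $\{\psi_u\}$ lying in this span gives the least squares estimators
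$$\widehat a_T(u)=\frac1{2T}\int_{-T}^T\overline{\psi_u}\,dY=a(u)+X_u .$$
Let $H_\Lambda$ be the closed span of the $X_u$. Let $H_0$ be the closed span of those observations $\int\varphi\,dY$ whose mean vanishes for every signal. Solev's approach to estimation with unknown $f$ [1] rests on two inequalities:
$$\mathbf E\Big|X_u-\sum_{v\ne u}b(v)X_v\Big|^2\ge c\,\mathbf E|X_u|^2,\tag{A}$$
$$\mathbf E|Z-\xi|^2\ge c\,\mathbf E|Z|^2,\qquad Z\in H_\Lambda,\ \xi\in H_0.\tag{B}$$
Inequality (B) says that no linear unbiased estimator of a linear functional of the coefficients beats least squares by more than the factor $1/c$. Solev states both inequalities with $c=c(\kappa,K)>0$ for $f$ in the Muckenhoupt class
$$\mathscr K(K)=\Big\{f:\ \lambda(f):=\sup_I\frac1{|I|}\int_If\cdot\frac1{|I|}\int_I\frac1f\le K\Big\}.$$
He attaches no range of $T$ to them and does not specify the conjugate system. We use the least squares system throughout.

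Our goal is to find for which $f$ and $T$ these inequalities hold. The answer involves the exponent
$$p(\tau)=\frac{\pi}{2\arccos(1/\tau)},\qquad \tau>1 .$$

* Let $m\ge2$ be an integer. Inequality (B) holds with one constant for all $\Lambda,T$ with $\kappa T\ge\pi m$ **if and only if** $\lambda(f^{p(m)})<\infty$. For $m=2$ the condition is $\lambda(f^{3/2})<\infty$.
* For a fixed gap $\kappa$, inequality (B) becomes valid uniformly in $\Lambda$ and $f\in\mathscr K(K)$ at a critical time $T_*=(4K+O(1))/\kappa$. So no time $T_0(\kappa)$ serves all Muckenhoupt densities.
* For fractional Gaussian noise with Hurst index $H$, both inequalities hold when $\kappa T\sin\pi H>\pi$. There are examples with $\kappa T\sin\pi H=\pi$ in which every $\widehat a_T(u)$ has infinite variance.

The classical efficiency theory of least squares fixes a finite set of regressors and lets $T\to\infty$. See Grenander and Rosenblatt [4], Yajima [5] for long memory, and Ginovyan's survey [6] for estimation of the mean. Solev's later papers [2] bound the minimax risk under global and local Muckenhoupt conditions. On the analytic side, the closest results are the inequalities of Ingham [3] and of Montgomery and Vaughan [7], which correspond to $f\equiv1$, and the Muckenhoupt criterion of Lyubarskii and Seip [8] for complete interpolating sequences. As far as I know, neither the exponent $p(\tau)$ nor the critical time has been found before.

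## 2. Spectral set $\Lambda$

Let $PW_T\subset L^2(\mathbb R)$ be the space of transforms $F$ in (1), with $\varphi\in L^2(-T,T)$. Put
$$k_u(x)=\frac{\sin T(x-u)}{T(x-u)},\qquad G=\big(k_v(u)\big)_{u,v\in\Lambda}.$$
Let $P=P_\Lambda$ be the orthogonal projection of $PW_T$ onto the closed span of the $k_u$, $u\in\Lambda$. Its kernel consists of the functions vanishing on $\Lambda$, and
$$PF=\sum_ub_uk_u,\qquad b=G^{-1}(F|_\Lambda).\tag{2}$$

The observation with transform $F$ has mean $\sum a(u)F(u)$. The transform of $\widehat a_T(u)$ is the function $\Psi_u$ in the range of $P$ with $\Psi_u(v)=\delta_{uv}$. So $F\mapsto PF$ replaces a linear unbiased estimator by the least squares estimator of the same quantity.

Let $Q(f,\Lambda,T)$ be the least $Q\le\infty$ such that
$$\|PF\|_f^2\le Q\,\|F\|_f^2,\qquad F\in PW_T\cap L^2(f).$$
When $Q$ is finite, (B) holds with $c=1/Q$. For finite $\Lambda$ this is the best constant. Define
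$$Q(f,\tau)=\sup\{Q(f,\Lambda,T):\ T>0,\ \kappa(\Lambda)T\ge\pi\tau\},\qquad \tau>1.$$

If finite sets $\Lambda_n$ increase to $\Lambda$, then $P_{\Lambda_n}F\to P_\Lambda F$ in $PW_T$, hence pointwise. By Fatou's lemma, finite sets suffice in this supremum. A change of variable also gives
$$Q(f,\Lambda,T)=Q\big(f(r\,\cdot),\Lambda/r,rT\big),\qquad \lambda\big(f(r\,\cdot)\big)=\lambda(f),\qquad r>0.\tag{3}$$

We shall compare least squares with a standard localized system.

**Lemma 1.** *If $\kappa T\ge\pi\tau$ and $\tau>1$, there are $\Phi_u\in PW_T$ with $\Phi_u(v)=\delta_{uv}$ on $\Lambda$ and $|\Phi_u(x)|\le C(\tau)(1+T|x-u|)^{-3}$.*

*Proof.* Put $T'=T(1+\tau)/(2\tau)$, so that $\kappa T'\ge\pi(1+\tau)/2$. Let $G'$ and $\Psi'_u$ correspond to $T'$. Ingham's inequality gives $G'\ge c(\tau)I$. Hence
$$|\Psi'_u(x)|^2\le\frac{T'}{\pi}\|\Psi_u'\|_2^2=(G'^{-1})_{uu}\le 1/c(\tau).$$
Take a Schwartz function $\theta\in PW_1$ with $\theta(0)=1$, and set $\Phi_u(x)=\Psi'_u(x)\,\theta((T-T')(x-u))$. ∎

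## 3. Class $\mathscr K$ of spectral densities

Write $\mathcal Hg(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(y)}{x-y}\,dy$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. For bounded real $v$, let $\tilde v$ be its harmonic conjugate, normalized to vanish at the point $i$. We use four known facts.

**F1** (Muckenhoupt; Hunt, Muckenhoupt and Wheeden; see [9, Ch. VI]). If $\lambda(f)\le K$, then $\mathcal M$ and $\mathcal H$ have norms at most $C(K)$ on $L^2(f)$. Conversely, let $f\ge0$ be locally integrable and nonzero. If $\|\mathcal Hg\|_f\le N\|g\|_f$ for $g\in C_c^\infty$, then $\lambda(f)\le C(N)$.

**F2** (Helson and Szegő, combined with F1; see [9, Ch. IV, VI]). If $\lambda(f)\le K$, there are a real function $v$ with $|v|\le\pi/2$ and a constant $c$ such that $\|\log f-\tilde v-c\|_\infty\le C(K)$.

**F3** ([9, Ch. VI]). If $\lambda(f)\le K$, then $f\,dx$ is doubling and $\log f\in BMO$, with bounds depending only on $K$. The exponential of the Poisson integral of $\log f$ at $x+iL$ is comparable to the mean of $f$ on $[x-L,x+L]$, again with constants depending only on $K$.

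**F4** (Vasyunin [10]; Stolyarov and Zatitskiy [11, Theorem 1.9]). For $t>1$,
$$\sup_{f\in\mathscr K(K)}\lambda(f^t)<\infty\iff t\sqrt{1-1/K}<1 .$$

To be precise, these papers treat the best constant $R$ in $\langle f^t\rangle_I\le R\langle f\rangle_I^t$, where $\langle\cdot\rangle_I$ denotes the mean over $I$. By [10], for weights on an interval $R$ is finite exactly in the stated range. By [11], it is the same for weights on the line. F4 follows, since $\langle f^t\rangle_I/\langle f\rangle_I^t\le\lambda(f^t)\le R^2K^t$.

We also use Jensen's inequality in the form $\lambda(f^s)\le\lambda(f^t)^{s/t}$ for $0<s<t$.

**Lemma 2.** *Let $T=\pi\tau$, $\tau>1$, $\kappa(\Lambda)\ge1$ and $\lambda(f)\le K$. Put $I_u=[u-\frac12,u+\frac12)$ and $\omega_u=\int_{I_u}f$. For $F\in PW_T$ and finitely supported $b$, with $C=C(K,\tau)$,*
$$\sum_u\omega_u|F(u)|^2\le C\|F\|_f^2,\tag{4}$$
$$\Big\|\sum_ub_uk_u\Big\|_f^2+\Big\|\sum_ub_u\Phi_u\Big\|_f^2\le C\sum_u\omega_u|b_u|^2 .\tag{5}$$

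*Proof.* Convolution with a fixed Schwartz function reproduces $PW_T$. So $|F(u)|\le C\mathcal MF(x)$ for $x\in I_u$. The $I_u$ are disjoint, and F1 gives (4).

The orthogonal projection $\Pi$ of $L^2$ onto $PW_T$ is a combination of two modulated Hilbert transforms, so it is bounded on $L^2(1/f)$. For $g\in L^2\cap L^2(1/f)$,
$$\int\Big(\sum b_uk_u\Big)\bar g=\frac\pi T\sum b_u\overline{\Pi g(u)} .$$
Apply the Cauchy–Schwarz inequality, the bound $1/\omega_u\le\int_{I_u}1/f$, and (4) for the weight $1/f$. Duality then bounds the first term of (5). For the second term, use $|\sum b_u\Phi_u|\le C\mathcal M(\sum|b_u|1_{I_u})$. ∎

By (2), it remains to invert $G$ on $\ell^2(\omega)$. The next lemma is the key step. It is a weighted form of the Montgomery–Vaughan inequality, for the real part of the quadratic form.

Let $S_\Lambda$ be the matrix with zero diagonal and entries $i/(\pi(u-v))$ off the diagonal. For a positive function $\rho$, write $A^\rho=\rho A\rho^{-1}$.

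**Lemma 3.** *Let $h$ be analytic and zero-free in the upper half-plane, with $|\arg h|\le\eta$, where $0<\eta<\pi/2$. Put $M=1/\cos\eta$, $\gamma=2\eta/\pi$ and $\rho(x)=|h(x+iL)|^{1/2}$, where $L\ge1$. For every finite $\Lambda$ with $\kappa(\Lambda)\ge1$,*
$$\big|\operatorname{Re}\langle S_\Lambda^\rho b,b\rangle\big|\le\big(M+C(\eta)L^{-\gamma}\big)\|b\|^2,\qquad b\in\ell^2(\Lambda).$$

*Proof. Step 1: the continuous operator.* This step is the Helson–Szegő argument. Put $h_L(z)=h(z+iL)$, $w=|h_L|=\rho^2$, and $S=i\mathcal H$. The operator $S$ is the Fourier multiplier $\operatorname{sgn}t$.

Since $w\le M\operatorname{Re}h_L$, the Poisson integral of $w$ is at most $M|h_L|$. The same holds for $1/w$ and $1/h_L$. Hence $\lambda(w)\le CM^2$, and $\|S^\rho\|\le C(\eta)$ on $L^2(\mathbb R)$.

Let $g$ have Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$. Such functions are dense in $L^2(w)$, because $L^2(1/w)$ contains no nonzero polynomial. Split $g=g_++g_-$ into positive and negative frequencies, and put $n_\pm=\|g_\pm\|_w$. The function $h_L$ grows at most polynomially, so Cauchy's theorem gives $\int g_+\overline{g_-}\,h_L=0$. Since $|w-h_L\cos\eta|\le w\sin\eta$, we get $|\langle g_+,g_-\rangle_w|\le n_+n_-\sin\eta$. Therefore
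$$\operatorname{Re}\langle(M-S)g,g\rangle_w\ge(M-1)n_+^2+(M+1)n_-^2-2\sqrt{M^2-1}\,n_+n_-\ge0 .$$
Thus $\operatorname{Re}(M-S^\rho)\ge0$ on $L^2(\mathbb R)$.

*Step 2: passage to $\Lambda$.* For $q\in L^1$, put $\check q(x)=\int q(t)e^{2\pi ixt}dt$ and $[q]=(\check q(u-v))_{u,v\in\Lambda}$. If $q\ge0$, then $[q]$ is positive semidefinite.

As in Selberg's proof of the unweighted inequality, we use Beurling's entire function $B$ (see [12]). It satisfies $B\ge\operatorname{sgn}$, $B(0)=1$ and $\int(B-\operatorname{sgn})=1$. Moreover $(B-\operatorname{sgn})^\vee(x)=-i/(\pi x)$ for $|x|\ge1$. Set
$$q(t)=B(t)-\operatorname{sgn}t+(M-1)\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .$$
Then $q\ge0$, $[q]=M-S_\Lambda$, and $q(t)=M-\operatorname{sgn}t+O(|t|)$ near $0$. Since $M>1$, for a small $\delta=\delta(\eta)$ the function $\chi(t)=(1-|t|/\delta)_+$ satisfies
$$r:=q-\chi^2(M-\operatorname{sgn})\ge0 .$$

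The function $\chi^2(M-\operatorname{sgn})$ is compactly supported and piecewise polynomial. Its only jump is $-2$, at the origin. Two integrations by parts show that its transform is $-i/(\pi x)+O(x^{-2})$. Hence
$$|\check r(x)|+|\check\chi(x)|\le C(\eta)(1+|x|)^{-2}.\tag{6}$$
Define $V:\ell^2(\Lambda)\to L^2(\mathbb R)$ by $Vb=\sum b_v\check\chi(\cdot-v)$. By Plancherel's theorem,
$$M-S_\Lambda=V^*(M-S)V+[r].\tag{7}$$

*Step 3: the weight varies slowly.* The function $h^{1/\gamma}$ has nonnegative real part. The hyperbolic distance from $x+iL$ to $y+iL$ is at most $2\log(1+|x-y|/L)$. So the Schwarz–Pick lemma gives $\rho(x)/\rho(y)\le(1+|x-y|/L)^\gamma$, and consequently
$$|\rho(x)/\rho(y)-1|\le(|x-y|/L)^\gamma .$$
Since $\gamma<1$, Schur's test and (6) give $\|V\|\le C(\eta)$ and
$$\|V^\rho-V\|+\|(V^*)^\rho-V^*\|+\|[r]^\rho-[r]\|\le C(\eta)L^{-\gamma}.$$
Conjugate (7) by $\rho$. We find that $M-S_\Lambda^\rho$ lies within $C(\eta)L^{-\gamma}$ of $V^*(M-S^\rho)V+[r]$, whose real part is nonnegative by Step 1. This bounds $\operatorname{Re}\langle S^\rho_\Lambda b,b\rangle$ from above. The entries of $S_\Lambda^\rho$ are purely imaginary, so replacing $b$ by $\bar b$ gives the bound from below. ∎

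**Proposition 1.** *Let $\tau>1$ and $\lambda(f^{p(\tau)})\le N$. Then $Q(f,\tau)\le C(N,\tau)$. Both (A) and (B) hold with $c=c(N,\tau)>0$ whenever $\kappa T\ge\pi\tau$.*

*Proof.* All constants depend only on $N$ and $\tau$. By dilation, assume $T=\pi\tau$ and $\kappa(\Lambda)\ge1$. To bound $Q$, we may take $\Lambda$ finite.

By F4 applied to $f^{p(\tau)}$, there is $t>p(\tau)$ with $\lambda(f^t)\le C$. Apply F2 to $f^t$, and let $h$ be the outer function with boundary values $\exp((c+\tilde v-iv)/t)$. Then $|h|\asymp f$ on the line, and $|\arg h|\le\eta:=\pi/(2t)$. The inequality $t>p(\tau)$ means exactly that $M=1/\cos\eta<\tau$.

Fix $L$ so large that the constant in Lemma 3 is some $M'<\tau$. With $D=\operatorname{diag}(e^{iTu})$,
$$G=I+\frac1{2\tau}\big(D^*S_\Lambda D-DS_\Lambda D^*\big).$$
The unitary $D$ commutes with $\rho$, so $\operatorname{Re}G^\rho\ge1-M'/\tau>0$. Hence $\|(G^\rho)^{-1}\|\le(1-M'/\tau)^{-1}$. By F3, $\rho(u)^2\asymp\omega_u$. So $G^{-1}$ is uniformly bounded on $\ell^2(\omega)$. Now (2), (4) and (5) bound $Q$, and (B) follows.

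For (A), with $\Lambda$ finite or infinite, note that $\Psi_u=P\Phi_u$. Thus $\|\Psi_u\|_f^2\le C\omega_u$. The function $\Psi_u-\sum_{v\ne u}b(v)\Psi_v$ equals $1$ at $u$, so by (4) its squared norm is at least $\omega_u/C$. ∎

## 4. Lower bound

We start with an example. Fractional Gaussian noise has $f(x)=|x|^{1-2H}$, where $0<H<1$. Here $\lambda(f^p)<\infty$ if and only if $p\,|1-2H|<1$. So Proposition 1 applies whenever
$$\kappa T\sin\pi H>\pi .$$
The classical quarter-shifted set of Ingham and Levinson shows that this inequality must be strict.

**Proposition 2.** *Let $\Lambda=\{\pm(n-\frac14):n\ge1\}$, so that $\kappa=1$. Let $T=\pi m$ with $m\ge3$ odd, and let $f(x)=|x|^{1-2H}$ with $0<H<\frac12$ and $m\sin\pi H\le1$. Then $\|\Psi_u\|_f=\infty$ for every $u\in\Lambda$. Neither (A) nor (B) holds uniformly over finite subsets of $\Lambda$.*

*Proof.* Put $u_n=n-\frac14$. Let $J$ be the diagonal matrix with entries $(-1)^n$ at $u_n$ and $(-1)^n\sin(\pi m/2)$ at $-u_n$. Then $JGJ=I-A$, where
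$$A_{uv}=\frac1{\pi m|u-v|}\ \text{ if }uv<0,\qquad A_{uv}=0\ \text{ otherwise}.$$
Hilbert's inequality gives $\|A\|\le1/m$. So $(I-A)^{-1}=\sum_jA^j$ has nonnegative entries. Fix $u$ and put $b=(I-A)^{-1}\delta_u$. Then $\Psi_u=J_{uu}\sum_vJ_{vv}b_vk_v$.

Define $\sigma\in(0,\frac12)$ by $\sin\pi\sigma=1/m$, so that $H\le\sigma$. As is usual for the Hilbert matrix, we test on a power, $g_v=|v|^{\sigma-1}$, which lies in $\ell^2$. We have
$$(Ag)_v\ge\frac1{\pi m}\int_{3/4}^\infty\frac{y^{\sigma-1}\,dy}{y+|v|}\ge\frac{|v|^{\sigma-1}}{m\sin\pi\sigma}-\frac C{|v|}=g_v-\frac C{|v|}.$$
Also $((A+A^2)\delta_u)_v\ge c_u/|v|$ for all $v$. Hence $(I-A)g\le C_u(A+A^2)\delta_u$ entrywise. Applying $(I-A)^{-1}$ gives $g\le2C_ub$.

At the point $x_n=u_n+1/m$, every $k_{u_j}$ vanishes, and the remaining terms of $\Psi_u(x_n)$ have one sign. Thus
$$|\Psi_u(x_n)|=\frac1{\pi m}\sum_j\frac{b_{-u_j}}{x_n+u_j}\ge c\,n^{\sigma-1}.$$
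By (4) for the set $\{x_n\}$, we get $\|\Psi_u\|_f^2\ge c\sum_n n^{2\sigma-2H-1}=\infty$.

Now let finite sets $\Lambda_n\ni u$ increase to $\Lambda$. Their conjugate functions are $\Psi^{(n)}_u=P_{\Lambda_n}\Phi_u$, and these converge pointwise to $\Psi_u$. So $\|\Psi_u^{(n)}\|_f\to\infty$. Since $\|\Phi_u\|_f<\infty$, (B) fails. Since $k_u=\Psi_u^{(n)}+\sum_{v\ne u}k_u(v)\Psi^{(n)}_v$ and $\|k_u\|_f<\infty$, (A) fails as well. ∎

We turn to an arbitrary spectral density. The example joins two shifted lattices at one point. We shall now join them at many points.

**Lemma 4.** *Let $m\ge2$ be an integer and $Q(f,m)\le N$. Let $\varepsilon:\mathbb R\to\{\pm1\}$ have finitely many jumps, and put*
$$\mathcal G=I+\frac1{2m}(\varepsilon\mathcal H-\mathcal H\varepsilon).$$
*For every real $g\in C_c^\infty$ vanishing near the jumps,*
$$\|g+i\mathcal Hg\|_f^2\le C(m)\,N\,\|\mathcal Gg\|_f^2 .\tag{8}$$

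*Proof.* In this proof $g_\pm=g\,1_{\{\varepsilon=\pm1\}}$. Then $\mathcal Gg=g_\pm\pm\frac1m\mathcal Hg_\mp$ on the set $\{\varepsilon=\pm1\}$.

Let $T\to\infty$ and put $d=\pi m/T$. Define
$$\Gamma_-=d\mathbb Z,\qquad\Gamma_+=d\mathbb Z+\frac\pi{2T},\qquad\Lambda=(\Gamma_-\cap\operatorname{supp}g_-)\cup(\Gamma_+\cap\operatorname{supp}g_+).$$
The two supports are disjoint compact sets. So $\Lambda$ is finite, and $\kappa(\Lambda)\ge d$ for large $T$. Consider the following function in the range of $P$:
$$U=\sum_{v\in\Gamma_-}\cos(Tv)\,g_-(v)k_v+\sum_{v\in\Gamma_+}\sin(Tv)\,g_+(v)k_v .$$
Since $m$ is an integer, $\sin Tv=0$ on $\Gamma_-$ and $\cos Tv=0$ on $\Gamma_+$. Hence
$$U(x)=\frac{\sin Tx}{T}\sum_{\Gamma_-}\frac{g_-(v)}{x-v}-\frac{\cos Tx}{T}\sum_{\Gamma_+}\frac{g_+(v)}{x-v}.$$

For $b\in C_c^\infty$, the function $y\mapsto(b(y)-b(x))/(x-y)$ has total variation at most $\|b''\|_1$. Compare its symmetric Riemann sum with its integral, and use the partial fraction expansion of the cotangent. This gives, uniformly in $x$,
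$$\frac d\pi\sum_{v\in v_0+d\mathbb Z}\frac{b(v)}{x-v}=\mathcal Hb(x)+b(x)\cot\frac{\pi(x-v_0)}d+O(d).$$
So, with $y=Tx$,
$$mU(x)=\Big[\mathcal Hg_-(x)+g_-(x)\cot\frac ym\Big]\sin y-\Big[\mathcal Hg_+(x)+g_+(x)\cot\frac{y-\pi/2}m\Big]\cos y+O(d).\tag{9}$$

The functions $\sin y$, $\cos y$ and $\sin y\cot(y/m)$ are trigonometric polynomials in $y/m$. They are linearly independent: the third equals $m$ at $0$ and vanishes at $\pi$, whereas a combination of the first two takes opposite values at these points. Their shifts by $\pi/2$ are independent too.

At each $x$, at least one of $g_\pm(x)$ is zero. So the mean square in $y$ of the main term of (9) is at least $c(m)\big(g^2+(\mathcal Hg_+)^2+(\mathcal Hg_-)^2\big)(x)$. The Riemann–Lebesgue lemma, applied on bounded intervals, gives
$$\liminf_{T\to\infty}\|U\|_f^2\ge c(m)\|g+i\mathcal Hg\|_f^2 .\tag{10}$$

Next put $F=\sum_{u\in\Lambda}U(u)\Phi_u$, so that $PF=U$. By (9), $|U(u)|=|\mathcal Gg(u)|+O(d)$ on $\Lambda$. Lemma 1 gives
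$$|F(x)|\le C(m)\sum_{u\in\Lambda}\big(|\mathcal Gg(u)|+O(d)\big)(1+T|x-u|)^{-3}.$$
Hence $\limsup|F(x)|\le C(m)|\mathcal Gg(x)|$ away from the jumps of $\varepsilon$. Also $|F(x)|\le C(1+|x|)^{-1}$, with $C$ independent of large $T$. By the reverse Fatou lemma, $\limsup\|F\|_f^2\le C(m)\|\mathcal Gg\|_f^2$. Together with (10) and $\|U\|^2_f\le N\|F\|_f^2$, this proves (8). ∎

**Proposition 3.** *If $m\ge2$ is an integer and $Q(f,m)\le N$, then $\lambda(f^{p(m)})\le C(N,m)$.*

*Proof.* All constants depend only on $N$ and $m$.

*Step 1: factorization.* Take $\varepsilon\equiv1$ in (8). By F1, $\lambda(f)\le C$. So $\mathcal H$ is bounded on $L^2(f)$, and for each $\varepsilon$ the inequality (8) extends to all real $g\in L^2(f)$.

Put $\alpha=\arcsin(1/m)$ and $\mu=\tan(\alpha/2)$. Then $\mu/(1+\mu^2)=1/(2m)$. Since $\mathcal H^2=-I$,
$$(1+\mu^2)\,\mathcal G=(I-\mu\mathcal H\varepsilon)(I+\mu\varepsilon\mathcal H).$$
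For $\phi=g+i\mathcal Hg$ we have $\cos(\alpha/2)\,(I+\mu\varepsilon\mathcal H)g=\operatorname{Re}(e^{-i\alpha\varepsilon/2}\phi)$. So (8) yields
$$\|\phi\|_f\le C_1\|\operatorname{Re}(e^{-i\alpha\varepsilon/2}\phi)\|_f,$$
where we may take $C_1\ge2$. Put $\beta=\alpha+1/C_1$, which is less than $\pi/2$. Replacing $\alpha$ by $\beta$ changes the exponential by at most $1/(2C_1)$. Therefore
$$\|\phi\|_f\le2C_1\|\operatorname{Re}(e^{-i\beta\varepsilon/2}\phi)\|_f .\tag{11}$$

*Step 2: a change of weight.* We absorb the phase into an outer function, a device familiar from the theory of Toeplitz operators on weighted spaces (compare Rochberg [13]).

Call a point $x_0$ regular if $f(x)|x-x_0|^{-2\beta/\pi}$ is locally integrable. Since $2\beta/\pi<1$, almost every point is regular by Fubini's theorem. Let $\varepsilon$ equal $1$ near $\pm\infty$ and jump only at regular points $x_j$. Put
$$\Theta=\exp\big(\tfrac\beta2(i\varepsilon-\tilde\varepsilon)\big).$$
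This is the boundary value of a function $c\prod_j(z-x_j)^{\pm\beta/\pi}$, with equally many signs of each kind.

For real $b\in C_c^\infty$, the function $\phi=\Theta\cdot(b+i\mathcal Hb)$ therefore lies both in the Hardy class $H^2$ and in $L^2(f)$. So it has the form $g+i\mathcal Hg$ with real $g\in L^2(f)$. Moreover $\operatorname{Re}(e^{-i\beta\varepsilon/2}\phi)=|\Theta|\,b$. Thus (11) gives
$$\int(\mathcal Hb)^2\,fe^{-\beta\tilde\varepsilon}\le4C_1^2\int b^2\,fe^{-\beta\tilde\varepsilon}.$$
By F1, $\lambda(fe^{-\beta\tilde\varepsilon})\le C_2$, with $C_2$ independent of $\varepsilon$.

*Step 3: convexity.* Let $\mathcal V$ be the set of real $v$ with $|v|\le1$ and $\lambda(fe^{-\beta\tilde v})\le C_2$. By Hölder's inequality, $\mathcal V$ is convex. Conjugation is continuous on $L^2(dx/(1+x^2))$, so Fatou's lemma shows that $\mathcal V$ is closed in that space. Hence it is weakly closed.

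Every $v$ with $|v|\le1$ is a weak limit of functions $\varepsilon$ from Step 2. Indeed, divide $[-n,n]$ into intervals of length $1/n$, choose $\varepsilon$ to have the same integral as $v$ on each, and move the jumps slightly to regular points. We conclude that
$$\lambda(fe^{\tilde v})\le C_2\qquad\text{whenever }\|v\|_\infty\le\beta .\tag{12}$$

*Step 4: iteration.* Put $\nu=2\beta/\pi<1$. Suppose $\lambda(f^t)\le N'$. By F2, $f^t$ is comparable to a multiple of $e^{\tilde v}$ with $|v|\le\pi/2$. So $f^{1+\nu t}$ is comparable to a multiple of $fe^{\nu\tilde v}$, and (12) gives $\lambda(f^{1+\nu t})\le C(N')C_2$.

Start from $t_0=1$ and set $t_{j+1}=1+\nu t_j$. Then
$$t_j\to\frac1{1-2\beta/\pi}>\frac1{1-2\alpha/\pi}=p(m).$$
So $t_j>p(m)$ after a number of steps depending only on $N$ and $m$. Jensen's inequality finishes the proof. ∎

## 5. Critical observation time

For $K\ge1$, $\kappa>0$ and $T>\pi/\kappa$, the worst loss of least squares on Solev's class is
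$$Q^*(K,\kappa,T)=\sup\{Q(f,\Lambda,T):\ f\in\mathscr K(K),\ \kappa(\Lambda)\ge\kappa\}.$$
By (3),
$$Q^*(K,\kappa,T)=\sup_{f\in\mathscr K(K)}Q(f,\kappa T/\pi),\tag{13}$$
so $Q^*$ is nonincreasing in $T$. Let $T_*(K,\kappa)$ be the infimum of the $T>\pi/\kappa$ for which it is finite. Put
$$\tau_K=\frac1{\cos\big(\frac\pi2\sqrt{1-1/K}\big)} .$$

**Theorem.**

1. *For every spectral density $f$ and every integer $m\ge2$,*
$$Q(f,m)<\infty\iff\lambda\big(f^{p(m)}\big)<\infty .$$
*In particular, $Q(f,\tau)$ is finite for some $\tau$ if and only if $\lambda(f)<\infty$.*

2. *If $\kappa T>\pi\tau_K$, then (A) and (B) hold uniformly over $f\in\mathscr K(K)$ and all $\Lambda$ with $\kappa(\Lambda)\ge\kappa$. If $\kappa T/\pi$ is an integer $m$ with $2\le m\le\tau_K$, then $Q^*(K,\kappa,T)=\infty$, so (B) holds with no uniform constant.*

3. *For $K\ge9/5$,*
$$\pi\lfloor\tau_K\rfloor\le\kappa\,T_*(K,\kappa)\le\pi\tau_K=4K-1+O(1/K).$$

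*Proof.* The equivalence in part 1 is Propositions 1 and 3. The last assertion of part 1 follows from F4 and Jensen's inequality, since $Q(f,\tau)$ is nonincreasing in $\tau$ and $p(m)\downarrow1$.

The inequality $\tau>\tau_K$ is equivalent to $p(\tau)\sqrt{1-1/K}<1$. By F4, it holds exactly when $\lambda(f^{p(\tau)})$ is bounded on $\mathscr K(K)$. In that case Proposition 1 gives uniform constants. For an integer $\tau=m\ge2$, Proposition 3 and (13) give the converse. This proves part 2.

Since $\tau_{9/5}=2$, part 3 follows by taking $m=\lfloor\tau_K\rfloor$ and expanding the cosine. ∎

For instance, at $\kappa T=2\pi$, inequality (B) holds uniformly on $\mathscr K(K)$ if and only if $K<9/5$.

**Remark 1 (real noise).** Part 1 applies to each even $f$. Parts 2 and 3 also remain true for the even members of $\mathscr K(K)$, as follows.

Suppose $t\sqrt{1-1/K}\ge1$. The proof of [11, Theorem 1.9] supplies periodic weights $g$, taking finitely many positive values, with $\lambda(g)<K$ and $\lambda(g^t)$ arbitrarily large. Put $f_n(x)=g(n\log|x|)$. A mean of $f_n^s$ over an interval in $(0,\infty)$ is a mean of $g^s$ over an interval $I'$ with weight $e^{y/n}$. If $|I'|\le\sqrt n$, this weight is constant up to a factor $1+o(1)$. Otherwise, and also for intervals containing $0$, the mean tends uniformly to the mean of $g^s$ over a period. Hence $\lambda(f_n)\to\lambda(g)$ and $\lambda(f_n^t)\to\lambda(g^t)$. So F4 holds for even weights.

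**Remark 2 (other estimators).** The threshold concerns the least squares system. By (4) and (5), the conjugate system with transforms $\Phi_u$ satisfies (A) and (B) for every Muckenhoupt density as soon as $\kappa T>\pi$. So the Theorem is not a lower bound on the minimax risk.

**Remark 3 (what remains open).** The Theorem locates $T_*$ in an interval of length less than $\pi/\kappa$, and determines it exactly when $\tau_K\ge2$ is an integer. I do not know its exact value otherwise. For (A) alone, the critical time over $\mathscr K(K)$ is determined here only up to a constant factor. Proposition 2 with $H=\sigma$ has $\lambda(f)\le Cm$, so (A) also requires a time of order $K/\kappa$.
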